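\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\DontPrintSemicolon
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Br}{\mathcal{D}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator*{\argmin}{argmin}

\title{Conditional Gradient Sliding with Crude Hessians:\\
Tight Affine-Invariant Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
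\maketitle

\begin{abstract}
Second-order conditional gradient sliding uses a Hessian oracle that is correct
only up to a factor $\eta$ in the Loewner order. We determine what this factor
costs when the problem comes with a feasible region but no norm. Suppose that
the Hessian changes by at most a constant factor over a $1/S$ fraction of the
region, as it does in logistic regression. Trust-region Newton methods can then
be run with $\tO(\eta S)$ gradients. We give an affine-invariant,
projection-free algorithm that uses $\tO(\eta\sqrt S+\eta^{2/3}S)$ gradients and
$\tO(1+S/\eta^{2/3})$ Hessians on every compact convex set. We also construct
polytopes on which, up to logarithmic factors, no deterministic algorithm uses
fewer gradients, and none matches this number of gradients with fewer Hessians.
More generally, a budget of $N_H$ Hessians leads to a gradient complexity of
$\eta\sqrt S+\eta^{2/3}S+S^2/N_H$, up to logarithmic factors in both counts.
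\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{eq:problem}
\min_{x\in\X}f(x),
\end{equation}
in which $\X\subset\R^n$ is a polytope, or any other compact convex set, and
$f:\R^n\to\R$ is convex and twice continuously differentiable. We think of
gradients as expensive and of linear optimization (LO) over $\X$ as cheap.

The \emph{Second-order Conditional Gradient Sliding} (SOCGS) algorithm of
\citet{CP} was designed for this situation. It minimizes quadratic models of $f$
with \emph{Conditional Gradient} (CG) steps. The models are built from a matrix
$H$ that need only satisfy $H/\eta\preceq\nabla^2f(x)\preceq\eta H$. If $\eta$
tends to one fast enough near the solution, the algorithm converges
quadratically after an initial phase. The bound on that phase is quadratic in
$\eta$ and in the condition number, and quartic in the ratio of the diameter of
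$\X$ to its pyramidal width. It rests on a first-order safeguard, and so it
shows no benefit from the Hessian oracle.

The accuracy $\eta$ is affine invariant, and so are CG steps and Newton steps.
This suggests a question. \emph{Given only the feasible region and a Hessian
oracle of accuracy $\eta$, how many gradients does Problem~\eqref{eq:problem}
require?} First-order sliding \citep{LZ} relies on a well-chosen norm. It has no
analog in this generality, since on a high-dimensional cube the CG algorithm is
already nearly optimal for functions of bounded curvature \citep{GN}. The
geometry has to come from the Hessian oracle.

We measure the variation of the Hessian in the same way as the error of the
oracle: it may change by a factor $e$ over a $1/S$ fraction of $\X$. A
trust-region Newton method then takes $\tO(S)$ steps, and each step can be
computed from $\tO(\eta)$ gradients by using $H$ as a preconditioner. One might
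expect these two costs to multiply, or perhaps to add. We show that the answer
lies in between, at $\eta\sqrt S+\eta^{2/3}S$.

\subsection{Contributions and related work}

We present the \emph{Contracted Variable-Metric Sliding} (CVMS) algorithm, which
attains this bound and accesses $\X$ only through an LO oracle
(Theorem~\ref{thm:upper}). We prove a lower bound that matches it up to
logarithmic factors, for every budget of Hessian calls
(Theorem~\ref{thm:lower}). The bound $\eta\sqrt S+\eta^{2/3}S$ persists for the
oracle of \citet{CP}, whose accuracy improves near the solution. It therefore
describes the best possible initial phase in terms of $\eta$ and $S$.

Multiplicative control of the Hessian goes back to \citet{Bach}. It underlies
the box-constrained Newton method of \citet{CMTV} and the analysis of
\citet{KSJ}. The latter also covers $\eta$-approximate Hessians, and gives a
trust-region iteration count that is linear in $S$ and polynomial in $\eta$.
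Solving the trust-region problems with an accelerated method, as in
\citet{Ball}, gives $\tO(\eta S)$. This is the best bound that we can extract
from the literature for general $\X$, and we improve it by the factor
$\min\{\sqrt S,\eta^{1/3}\}$. If the stability of the Hessian is measured in a
Euclidean norm, which is a stronger assumption, then $\tO(S^{2/3})$ exact
Hessians suffice \citep{Ball,Doikov}.

Among projection-free Newton methods, those of \citet{LCT} and \citet{TT} use
exact Hessians, and the latter work leaves approximate and reused Hessians open.
\citet{Halbey} prove global convergence of the variable-metric steps of SOCGS
for generalized self-concordant functions. For Euclidean problems with Lipschitz
Hessians, tight bounds are known under \emph{additive} Hessian errors
\citep{Agafonov,Chen} and for exact Hessians that are evaluated rarely
\citep{Zhang}.

Several of our tools are borrowed. The comparison of Hessians along a segment
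and the weighted sum of dilations of $f$ are adapted from \citet{Zhang}. The
innermost loop is a variant of that of \citet{LZ}. Contractions of the feasible
region are used as in \citet{DN}. Our bisection over contraction factors is a
norm-free substitute for recursive regularization \citep{AZ}. The lower bound
uses the chain functions and resisting oracles of \citet{NY} and a local smooth
maximum in the spirit of \citet{GN}. Its polytope is modeled on the trees of
non-reflexive Banach space theory \citep{James}.

\section{Preliminaries}

After restricting to its affine hull, we may assume that $\X$ has an interior
point. We fix a minimizer $x^*$ and write $f^*=f(x^*)$. The Euclidean norm is
$\norm{\cdot}$, and $\norm{v}_\X=\min\{t\ge0:v\in t(\X-\X)\}$. For $B\succeq0$
we write $\norm{v}_B^2=v^TBv$, and we abbreviate
$\norm{v}_x=\norm{v}_{\nabla^2f(x)}$. The Bregman divergence is
$\Br_f(y,x)=f(y)-f(x)-\ip{\nabla f(x),y-x}$.

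A first-order (FO) call at $x\in\X$ returns $f(x)$ and $\nabla f(x)$. A Hessian
call returns in addition a matrix $\Omega(x)$, and it is also counted as an FO
call. A point $x\in\X$ is $\varepsilon$-optimal if $f(x)-f^*\le\varepsilon$.

\subsection{The Conditional Gradient algorithm}

We let $C$ be a known bound on the \emph{curvature} of $f$, that is,
\[
\norm{d}_x^2\le C\qquad\text{for all }x\in\X,\ d\in\X-\X .
\]
The \emph{Frank-Wolfe gap} of a convex function $q$ at $z$ is
$\max_{v\in\X}\ip{\nabla q(z),z-v}$. We need one fact about the CG algorithm.

\begin{theorem}[{\citealp[Theorem 2]{Jaggi}}]\label{thm:cg}
If $q$ is convex with curvature at most $C_q$ on $\X$, the CG algorithm finds a
point with Frank-Wolfe gap at most $\tau$ using $O(1+C_q/\tau)$ LO calls.
\end{theorem}

\subsection{Stable and approximate Hessians}

\begin{assumption}[Stability]\label{as:stable}
There is a known $S\ge1$ such that
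$\nabla^2f(y)\preceq e^{S\norm{y-x}_\X}\nabla^2f(x)$ for all $x,y\in\R^n$.
\end{assumption}

\begin{assumption}[Accuracy of the oracle]\label{as:oracle}
There is a known $\eta\ge1$ such that
$\Omega(x)/\eta\preceq\nabla^2f(x)\preceq\eta\,\Omega(x)$ for all $x\in\X$.
\end{assumption}

The parameters $C$, $S$ and $\eta$ are affine invariant. The notation $\tO$
hides fixed powers of $\log(2S)$ and $\log(2+C/\varepsilon)$.

\begin{remark}[Examples]
Convex quadratics have $S=1$. Logistic regression with samples $z_i$, plus any
convex quadratic, has $S=\max\{1,\max_i\max_{d\in\X-\X}\ip{z_i,d}\}$. On the
unit $\ell_1$ ball this is $\max\{1,2\max_i\norm{z_i}_\infty\}$, however weak
the regularization. If $f$ is $\mu$-strongly convex with $L_2$-Lipschitz Hessian
on $\R^n$, and $\X$ has Euclidean diameter $D$, we can take
$S=\max\{1,L_2D/\mu\}$.
\end{remark}

We measure progress by the \emph{slope}
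\[
\sigma(x)=\ip{\nabla f(x),x-x^*},
\]
which lies between the primal gap and the Frank-Wolfe gap. The algorithm
maintains an upper bound on the slope and never has to compute it.

\begin{lemma}\label{lem:slope}
Under Assumption~\ref{as:stable}, every $x\in\X$ satisfies
$\norm{x^*-x}_x^2\le3S\sigma(x)$ and $\sigma(x)\le12S(f(x)-f^*)$.
\end{lemma}

\section{Contracted Variable-Metric Sliding Algorithm}

Suppose that we call the Hessian oracle once, at a point $c$, and run an
accelerated method in the resulting metric. Two difficulties arise.
\begin{enumerate}
\item Away from $c$ the Hessian may be $e^S$ times larger, so $f$ is not smooth
in this metric.
\item Even if $f$ were smooth, reaching an error of order $E$ would take about
$\eta\norm{x^*-c}_c/\sqrt E$ steps. By Lemma~\ref{lem:slope} this is
$O(\eta\sqrt S)$ if the slope at $c$ is at most $E$, but only $O(\eta S)$ if the
primal gap is. Each run must therefore end at a point of small slope.
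\end{enumerate}

Let $c\in\X$ satisfy $\sigma(c)\le E$. Set $B=\Omega(c)/\eta$, so that
$B\preceq\nabla^2f(c)\preceq\eta^2B$, and define
\begin{equation}\label{eq:params}
\begin{gathered}
\theta=\frac1{80},\quad m=\lceil\log_2(2+C/E)\rceil,\quad t=\frac\theta m,\quad
J=\lceil\log_2(6S)\rceil,\quad\tau=\frac{\theta E}J,\\
\nu=\frac\theta{2S},\quad a=\frac{3\eta^2}t,\quad b=\frac{6S^2}{t^2},\quad
\alpha=\min\Big\{\sqrt{\frac\nu{4a}},\ \frac\tau{32bE}\Big\}.
\end{gathered}
\end{equation}

For the first difficulty we replace $f$ by an average of its dilations about
$c$. For $0\le i\le m$ let $s_i=(1-t)^{m-i}\in[1-\theta,1]$, and let the weights
$w_i$ be proportional to $2^{-i}$ with sum one. We put
\begin{equation}\label{eq:F}
y^{[i]}=c+s_i(y-c),\qquad F(y)=\sum_{i=0}^mw_if(y^{[i]}),\qquad
\psi(v)=\frac\nu2\norm{v-c}_B^2 .
\end{equation}
Lemma~\ref{lem:descent} below shows that $F$ is smooth in the metric $B$, up to
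an extra curvature of order $m^2S^2E$. Short steps absorb this extra curvature,
as they do in the CG algorithm.

For the second difficulty we define the \emph{gain} of a step of length $\gamma$
from $x$ towards $v$ as
\[
\gain_\gamma(x,v)=F(x)-F(x+\gamma(v-x))-\gamma\psi(v),\qquad
\gain_\gamma(x)=\max_{v\in\X}\gain_\gamma(x,v).
\]
We use the lengths $\gamma_j=1-2^{-2^{-j}}\in[2^{-j-1},2^{-j}]$. They satisfy
$1-\gamma_j=(1-\gamma_{j+1})^2$, so two steps of length $\gamma_{j+1}$ make one
step of length $\gamma_j$. If no long step has a large gain, two consecutive
short steps cannot both have one. After $J$ such bisections, a small gain
implies a small slope.

This gives Algorithm~\ref{alg:halve}, which halves the slope with
$\tO(\eta\sqrt S+S^2)$ gradients. Algorithm~\ref{alg:main} applies it to copies
of $\X$ contracted by a factor $K$, in order to balance the two terms.

\begin{algorithm}[ht]
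\caption{Contracted Variable-Metric Sliding (CVMS)}\label{alg:main}
\KwIn{Point $x\in\X$, accuracy $\varepsilon$, parameter $K\in[1,S]$}
$x\leftarrow\argmin_{v\in\X}\ip{\nabla f(x),v}$, $\Delta\leftarrow C$\;
\While{$\Delta>\varepsilon$}{
 \For{$i=1$ \KwTo $\lceil2K\rceil$}{
  $\Y\leftarrow x+(\X-x)/K$, $E\leftarrow12S\Delta$\;
  \While{$E>\Delta/(4K)$}{
   $x\leftarrow\textsc{Halve}(\Y,S/K,C/K^2,x,E)$, $E\leftarrow E/2$\;}}
 $\Delta\leftarrow\Delta/2$\;}
\Return $x$\;
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\textsc{Halve}(\X,S,C,c,E)$}\label{alg:halve}
$B\leftarrow\Omega(c)/\eta$, with the remaining quantities as in
\eqref{eq:params} and \eqref{eq:F}\;
$x_0\leftarrow\textsc{Slide}(c,1)$\;
\For{$j=0$ \KwTo $J-1$}{
 $v\leftarrow\textsc{Slide}(x_j,\gamma_{j+1})$\;
 \leIf{$\gain_{\gamma_{j+1}}(x_j,v)>\gamma_{j+1}(6\theta E+j\tau)$}
 {$x_{j+1}\leftarrow x_j+\gamma_{j+1}(v-x_j)$}{$x_{j+1}\leftarrow x_j$}}
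\Return $c+s_0(x_J-c)$\;
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\textsc{Slide}(x,\gamma)$}\label{alg:slide}
$G(v)\leftarrow F(x+\gamma(v-x))/\gamma$, $v_0\leftarrow c$, $z_0\leftarrow c$,
$T\leftarrow\lceil\frac2\alpha\ln\frac{4E}{\gamma\tau}\rceil$\;
\For{$k=0$ \KwTo $T-1$}{
 $u_k\leftarrow(1-\alpha)v_k+\alpha z_k$\;
 $q_k(z)\leftarrow\ip{\nabla G(u_k),z}+\psi(z)
   +\frac{\nu(1-\alpha)}{2\alpha}\norm{z-z_k}_B^2$\;
 Run CG on $q_k$ to find $z_{k+1}\in\X$ with Frank-Wolfe gap at most $\tau/4$\;
 $v_{k+1}\leftarrow(1-\alpha)v_k+\alpha z_{k+1}$\;}
\Return $v_T$\;
\end{algorithm}

\subsection{Global convergence}

In the next three lemmas, Assumptions~\ref{as:stable} and~\ref{as:oracle} hold
and $\sigma(c)\le E$.

\begin{lemma}\label{lem:descent}
Let $y\in\X$, $d\in\X-\X$ and $\rho\ge0$ with $\rho^2b\le1/2$. Then
\[
\Br_F(y,y-\rho d)\le\rho^2\big(a\norm d_B^2+2b(E+F(y)-f^*)\big).
\]
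\end{lemma}

\begin{lemma}\label{lem:slide}
If $x\in\X$, $F(x)\le f^*+E$ and $\gamma\in(0,1]$, then the output $v$ of
Algorithm~\ref{alg:slide} satisfies
$\gain_\gamma(x,v)\ge\gain_\gamma(x)-\gamma\tau$.
\end{lemma}

\begin{lemma}\label{lem:halve}
Algorithm~\ref{alg:halve} makes one Hessian call and returns a point of $\X$
with slope at most $E/2$. Up to fixed powers of $m$ and $J$, it makes
$O(\eta\sqrt S+S^2)$ FO calls and $O(\eta\sqrt S+S^2+(\eta^2+S^3)C/E)$ LO calls.
\end{lemma}

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions~\ref{as:stable} and~\ref{as:oracle}, for every $K\in[1,S]$ the
CVMS algorithm returns an $\varepsilon$-optimal point using $\tO(K)$ Hessian
calls and $\tO(\eta\sqrt{SK}+S^2/K)$ FO calls. For $K=\max\{1,S/\eta^{2/3}\}$ it
uses
\[
\tO\big(\eta\sqrt S+\eta^{2/3}S\big)\ \text{FO calls},\qquad
\tO\big(1+S/\eta^{2/3}\big)\ \text{Hessian calls},
\]
and $\tO(\eta\sqrt S+\eta^{2/3}S+\eta^2C/\varepsilon)$ LO calls.
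\end{theorem}

\subsection{Local convergence}

The CVMS algorithm can serve as the initial phase of SOCGS. In addition to
Assumption~\ref{as:stable}, suppose that $f$ is $\mu$-strongly convex and
$L$-smooth with $L_2$-Lipschitz Hessian on $\X$. Suppose also, as in
\citet[Assumption 2]{CP}, that the accuracy of $\Omega$ at $x$ is at most
\begin{equation}\label{eq:omega}
1+\omega\norm{x-x^*}^2 .
\end{equation}
We can then take $\eta=1+\omega D^2$ and $C=LD^2$. By \citet[Lemma 3.5]{CP}, an
inexact variable-metric step $x\mapsto x^+$ of SOCGS satisfies
$\norm{x^+-x^*}\le Q\norm{x-x^*}^2$, where
$Q=\frac{\sqrt\eta}{2\mu}\big(\sqrt{8\mu}(1+\sqrt{L\omega})+\sqrt\eta L_2\big)$.

\begin{corollary}
Run CVMS with $\varepsilon=\mu/(8Q^2)$, at a cost of
$\tO(\eta\sqrt S+\eta^{2/3}S)$ FO calls, and then take $k$ such steps. The
resulting point is within distance $2^{-2^k}/Q$ of $x^*$.
\end{corollary}
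\begin{proof}
By strong convexity the output of CVMS satisfies $Q\norm{x-x^*}\le1/2$. Each
further step replaces this quantity by at most its square.
\end{proof}

For given $S$ and $\eta$, the constants $\mu$, $L$ and $L_2$ enter the length of
this initial phase only through logarithms. Neither the pyramidal width nor
strict complementarity plays a role.

\section{Lower Complexity Bound}

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c_0,S_0>0$ such that the following holds for all
$S\ge S_0$, $\eta\ge1$ and integers $N_H\ge1$. There is a polytope $\X$ of
dimension $(\eta S)^{O(1)}$, and there are $C,\varepsilon>0$ with
$C/\varepsilon=O(\eta S^3)$, with the following property. Suppose that a
deterministic algorithm makes at most $N_H$ Hessian calls and finds an
$\varepsilon$-optimal point for all $f$ and $\Omega$ that have curvature at most
$C$ and satisfy Assumptions~\ref{as:stable} and~\ref{as:oracle}. Then its
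worst-case number of FO calls is at least
\[
c_0\Big(\frac{\eta\sqrt S+\eta^{2/3}S}{\log S}+\frac{S^2}{N_H\log^2S}\Big),
\]
even if it knows $\X$ explicitly.
\end{theorem}

The hard function hides a path in a tree, and each query uncovers one node of
the path. A weak convex term, which is isotropic in all unexplored directions,
allows the Hessian oracle to conceal the rest. This term grows only linearly far
from the origin, so it does not prevent progress along the path. This yields the
bound $\eta\sqrt S$. The vertices of the polytope are sums along paths, and two
paths in a tree separate only once. The hidden function therefore has small
curvature on the polytope, and many copies of it can be switched on one after
another without violating stability. This yields the bound $\eta^{2/3}S$.

Taking $K=\min\{N_H,\max\{1,S/\eta^{2/3}\}\}$ in Theorem~\ref{thm:upper} matches
Theorem~\ref{thm:lower} for every $N_H$, up to logarithmic factors in both
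counts. Table~\ref{tab} summarizes the case $\eta\le S^{3/2}$. For larger $\eta$
the complexity is $\eta\sqrt S$, and polylogarithmically many Hessians suffice.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & FO calls & Hessian calls\\
\midrule
Trust-region Newton with an accelerated inner solver & $\eta S$ & $S$\\
CVMS (Theorem~\ref{thm:upper}) & $\eta^{2/3}S$ & $S/\eta^{2/3}$\\
Lower bound (Theorem~\ref{thm:lower}) & $\eta^{2/3}S$ & $S^2/(\text{FO calls})$\\
\bottomrule
\end{tabular}
\caption{Oracle calls for $\eta\le S^{3/2}$, up to logarithmic factors.}
\label{tab}
\end{table}

\begin{remark}\label{rem:omega}
The first term of Theorem~\ref{thm:lower} remains a lower bound if $f$ must be
strongly convex with Lipschitz Hessian on $\X$, and $\Omega$ must also satisfy
\eqref{eq:omega} with $\omega D^2=512(\eta-1)$. An oracle that improves near the
solution in this way does not shorten the worst-case initial phase.
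\end{remark}

\section*{Conclusion}

In the worst case over polytopes, and up to logarithms, a Hessian oracle of
accuracy $\eta$ slows the minimization of a function with stable Hessian by the
factor $\eta^{2/3}+\eta/\sqrt S$. The algorithm that attains this is
projection-free, and it calls the Hessian oracle less often as the oracle gets
worse. Our results concern oracle complexity. We have not optimized constants or
logarithms, and we report no experiments. We do not know whether the lower bound
extends to randomized algorithms, or whether the factor $\eta^2$ in the number
of LO calls is needed. Particular polytopes may admit better bounds.

\begin{thebibliography}{99}\small
\bibitem[Agafonov et~al.(2024)]{Agafonov} A.~Agafonov, D.~Kamzolov, A.~Gasnikov,
A.~Kavis, K.~Antonakopoulos, V.~Cevher and M.~Tak\'a\v{c}. Advancing the lower
bounds: an accelerated, stochastic, second-order method with optimal adaptation
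to inexactness. \emph{ICLR}, 2024.
\bibitem[Allen-Zhu(2018)]{AZ} Z.~Allen-Zhu. How to make the gradients small
stochastically. \emph{NeurIPS}, 2018.
\bibitem[Bach(2010)]{Bach} F.~Bach. Self-concordant analysis for logistic
regression. \emph{Electron. J. Stat.} 4, 2010.
\bibitem[Carderera and Pokutta(2020)]{CP} A.~Carderera and S.~Pokutta.
Second-order conditional gradient sliding. arXiv:2002.08907, 2020.
\bibitem[Carmon et~al.(2020)]{Ball} Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin,
Y.~T.~Lee, A.~Sidford and K.~Tian. Acceleration with a ball optimization oracle.
\emph{NeurIPS}, 2020.
\bibitem[Chen et~al.(2026)]{Chen} L.~Chen, C.~Liu, L.~Luo, J.~C.~S.~Lui and
J.~Zhang. Optimal convex optimization with inexact second-order oracles.
arXiv:2607.24520, 2026.
\bibitem[Cohen et~al.(2017)]{CMTV} M.~B.~Cohen, A.~Madry, D.~Tsipras and
A.~Vladu. Matrix scaling and balancing via box constrained Newton's method and
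interior point methods. \emph{FOCS}, 2017.
\bibitem[Doikov(2023)]{Doikov} N.~Doikov. Minimizing quasi-self-concordant
functions by gradient regularization of Newton method. arXiv preprint, 2023.
\bibitem[Doikov and Nesterov(2023)]{DN} N.~Doikov and Y.~Nesterov.
Affine-invariant contracting-point methods for convex optimization.
\emph{Math. Program.} 198, 2023.
\bibitem[Guzm\'an and Nemirovski(2015)]{GN} C.~Guzm\'an and A.~Nemirovski. On
lower complexity bounds for large-scale smooth convex optimization.
\emph{J. Complexity} 31, 2015.
\bibitem[Halbey et~al.(2025)]{Halbey} J.~Halbey, S.~Rakotomandimby,
M.~Besan\c{c}on, S.~Designolle and S.~Pokutta. Efficient quadratic corrections
for Frank-Wolfe algorithms. arXiv:2506.02635, 2025.
\bibitem[Jaggi(2013)]{Jaggi} M.~Jaggi. Revisiting Frank-Wolfe: projection-free
sparse convex optimization. \emph{ICML}, 2013.
\bibitem[James(1972)]{James} R.~C.~James. Some self-dual properties of normed
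linear spaces. \emph{Ann. of Math. Studies} 69, 1972.
\bibitem[Karimireddy et~al.(2018)]{KSJ} S.~P.~Karimireddy, S.~U.~Stich and
M.~Jaggi. Global linear convergence of Newton's method without strong-convexity
or Lipschitz gradients. arXiv:1806.00413, 2018.
\bibitem[Lan and Zhou(2016)]{LZ} G.~Lan and Y.~Zhou. Conditional gradient
sliding for convex optimization. \emph{SIAM J. Optim.} 26, 2016.
\bibitem[Liu et~al.(2020)]{LCT} D.~Liu, V.~Cevher and Q.~Tran-Dinh. A Newton
Frank-Wolfe method for constrained self-concordant minimization.
arXiv:2002.07003, 2020.
\bibitem[Nemirovski and Yudin(1983)]{NY} A.~Nemirovski and D.~Yudin.
\emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Takahashi and Takeda(2026)]{TT} S.~Takahashi and A.~Takeda. Beyond
polytopes: damped Newton Frank-Wolfe methods over compact convex sets.
arXiv:2609.34290, 2026.
\bibitem[Zhang et~al.(2026)]{Zhang} X.~Zhang, L.~Chen, C.~Liu and J.~Zhang.
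Near-optimal convex optimization with lazy second-order oracles.
arXiv:2610.03222, 2026.
\end{thebibliography}

\newpage
\appendix
\begin{center}\Large\bfseries Supplementary material\end{center}

\paragraph{Outline.} Appendix~\ref{app:stable} derives the consequences of
stability. Appendix~\ref{app:upper} analyzes the CVMS algorithm.
Appendix~\ref{app:lower} proves the lower bound, and its notation is independent
of \eqref{eq:params}.

\section{Stable Hessians}\label{app:stable}

\begin{lemma}\label{lem:basic}
Let $f$ be convex and satisfy Assumption~\ref{as:stable}.
\begin{enumerate}
\item[(i)] If $\norm w_\X\le1/S$, then
$\frac13\norm w_x^2\le\Br_f(x+w,x)\le\norm w_x^2$ for all $x\in\R^n$.
\item[(ii)] If $x,u\in\X$, then $\norm{u-x}_x^2\le3S\,\Br_f(u,x)$.
\item[(iii)] If $x,u\in\X$ and $0<\gamma\le1/(6S)$, then
\[
\ip{\nabla f(x),x-u}\le\tfrac2\gamma\big(f(x)-f(x+\gamma(u-x))\big)+f(u)-f(x).
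\]
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\Br_f(x+w,x)=\int_0^1(1-s)\norm w_{x+sw}^2\,ds$. Part (i) follows
because $\int_0^1(1-s)e^{-s}ds=1/e$ and $\int_0^1(1-s)e^sds=e-2$.

Let $d=u-x$. Convexity gives $\Br_f(u,x)\ge S\,\Br_f(x+d/S,x)$, and (i) then
gives (ii).

Let $p=\ip{\nabla f(x),x-u}$. By (i) and (ii),
\[
f(x+\gamma d)-f(x)+\gamma p\le\gamma^2\norm d_x^2\le3S\gamma^2\Br_f(u,x)
\le\tfrac\gamma2\big(f(u)-f(x)+p\big).
\]
Solving for $p$ gives (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slope}]
Take $u=x^*$. The first claim follows from (ii) and $\Br_f(x^*,x)\le\sigma(x)$.
The second follows from (iii) with $\gamma=1/(6S)$.
\end{proof}

Let $\varphi=\Br_f(\cdot,x^*)$. This function is convex and nonnegative on
$\R^n$, and it has the same Hessian as $f$. By optimality of $x^*$, it satisfies
$\varphi\le f-f^*$ on $\X$.

\begin{lemma}\label{lem:compare}
Let $x=tc+(1-t)y$ with $c,y\in\R^n$ and $t\in(0,1]$. For all $d\in\X-\X$,
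\[
\norm d_x^2\le\frac3t\norm d_c^2+\frac{3S^2}{t^2}\big(\varphi(c)+\varphi(y)\big).
\]
\end{lemma}
\begin{proof}
By convexity, $\varphi(x\pm td/S)\le t\varphi(c\pm d/S)+(1-t)\varphi(y)$. We add
these two inequalities and apply Lemma~\ref{lem:basic}(i) at $x$ and at $c$:
\[
2\varphi(x)+\frac{2t^2}{3S^2}\norm d_x^2
\le2t\varphi(c)+\frac{2t}{S^2}\norm d_c^2+2(1-t)\varphi(y).
\]
The claim follows because $\varphi\ge0$.
\end{proof}

\section{Contracted Variable-Metric Sliding}\label{app:upper}

The function $F$ is convex and satisfies Assumption~\ref{as:stable}, since each
of its terms does. On $\X$ we have $F\ge f^*$. The bound $\sigma(c)\le E$,
convexity and Lemma~\ref{lem:slope} give
\begin{equation}\label{eq:target}
F(c)=f(c)\le f^*+E,\qquad F(x^*)\le f^*+\theta E,\qquad
\psi(x^*)\le\tfrac\nu2\cdot3SE\le\theta E .
\end{equation}

\subsection{The sliding steps}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
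Let $\Phi(z)=\sum_iw_i\varphi(z^{[i]})$. It is convex and nonnegative, it has
the same Hessian as $F$, and $\Phi\le F-f^*$ on $\X$.

Let $z$ be within $\norm\cdot_\X$-distance $1/S$ of $\X$. For $i<m$ we have
$z^{[i]}=tc+(1-t)z^{[i+1]}$, so Lemma~\ref{lem:compare} applies, with
$\varphi(c)\le E$. For $i=m$, stability gives
$w_m\norm d_z^2\le2^{-m}\cdot3C\le3E$. Since $s_i\le1$ and $w_i=2w_{i+1}$, we
obtain
\begin{equation}\label{eq:selfbound}
d^T\nabla^2F(z)d\le\frac3t\norm d_c^2+\frac{3S^2}{t^2}\big(E+2\Phi(z)\big)+3E
\le a\norm d_B^2+b\big(E+\Phi(z)\big).
\end{equation}

Now let $h(s)=E+\Phi(y+s\rho d)$ for $s\in[-1,1]$, and let $M=\max h''$. As $h$
is convex and nonnegative,
\[
\max h\le h(1)+h(-1)\le2h(0)+M .
\]
The hypothesis $\rho^2b\le1/2$ implies $\rho\le1/S$. Hence \eqref{eq:selfbound}
holds along the whole segment, and
\[
M\le\rho^2\big(a\norm d_B^2+2b\,h(0)\big)+M/2 .
\]
The claim follows from $\Br_F(y,y-\rho d)\le M/2$ and $h(0)\le E+F(y)-f^*$.
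\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slide}]
Let $\Psi=G+\psi$, let $\bar v$ minimize $\Psi$ over $\X$, and put
\[
W_k=\Psi(v_k)-\Psi(\bar v)+\tfrac\nu2\norm{z_k-\bar v}_B^2 .
\]
Since $\gain_\gamma(x,v)=F(x)-\gamma\Psi(v)$, it suffices to show that
$W_T\le\tau$. By convexity $\gamma\Psi(c)\le f^*+E$, and
$\gamma\Psi(\bar v)\ge f^*$. Optimality of $\bar v$ gives
$\frac\nu2\norm{c-\bar v}_B^2\le\Psi(c)-\Psi(\bar v)$. Thus $W_0\le2E/\gamma$.

Fix $k$, let $d=z_{k+1}-z_k$, and let $l$ be the linearization of $G$ at $u_k$.
The Hessian of $q_k$ is $(\nu/\alpha)B$, so the stopping criterion gives
\[
q_k(z_{k+1})\le q_k(\bar v)-\tfrac\nu{2\alpha}\norm{z_{k+1}-\bar v}_B^2
+\tfrac\tau4 .
\]
By convexity of $\psi$,
\[
\Psi(v_{k+1})\le(1-\alpha)(l+\psi)(v_k)+\alpha(l+\psi)(z_{k+1})
+\Br_G(v_{k+1},u_k).
\]
Combining these two inequalities with $l\le G$ and $\alpha\le1/2$, we get
\begin{equation}\label{eq:W}
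W_{k+1}\le(1-\alpha)W_k-\tfrac\nu4\norm d_B^2+\tfrac{\alpha\tau}4
+\Br_G(v_{k+1},u_k).
\end{equation}

Let $y=x+\gamma(v_{k+1}-x)$. Then
$\Br_G(v_{k+1},u_k)=\Br_F(y,y-\gamma\alpha d)/\gamma$, and
\[
F(y)\le\gamma\Psi(v_{k+1})\le\gamma W_{k+1}+\gamma\Psi(c)\le W_{k+1}+f^*+E .
\]
We apply Lemma~\ref{lem:descent} with $\rho=\gamma\alpha$. By the choice of
$\alpha$ and because $\tau\le E$,
\[
\Br_G(v_{k+1},u_k)\le\alpha^2a\norm d_B^2+2\alpha^2b(2E+W_{k+1})
\le\tfrac\nu4\norm d_B^2+\tfrac{\alpha\tau}8+\tfrac\alpha{16}W_{k+1}.
\]
Inserting this into \eqref{eq:W} gives
$(1-\frac\alpha{16})(W_{k+1}-\frac\tau2)\le(1-\alpha)(W_k-\frac\tau2)$.
Therefore $W_T\le\frac\tau2+(1-\frac\alpha2)^T\cdot2E/\gamma\le\tau$.
\end{proof}

\subsection{Halving the slope}

\begin{proof}[Proof of Lemma~\ref{lem:halve}]
Let $e_j=6\theta E+j\tau$. We show by induction on $j$ that
\begin{equation}\label{eq:invariant}
F(x_j)\le f^*+3\theta E\qquad\text{and}\qquad
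\gain_{\gamma_j}(x_j)\le\gamma_je_j .
\end{equation}
Lemma~\ref{lem:slide} and \eqref{eq:target} give
$F(x_0)\le F(x^*)+\psi(x^*)+\tau\le f^*+3\theta E$. No gain at $x_0$ can then
exceed $3\theta E=\gamma_0e_0$. This settles the case $j=0$.

For the inductive step write $\gamma=\gamma_{j+1}$. If $x_{j+1}=x_j$, then
Lemma~\ref{lem:slide} gives $\gain_\gamma(x_j)\le\gamma e_j+\gamma\tau$, as
required. Otherwise $\gain_\gamma(x_j,v)>\gamma e_j$, and in particular
$F(x_{j+1})\le F(x_j)$. Given $v'\in\X$, define $v''\in\X$ by
$\gamma_jv''=\gamma(1-\gamma)v+\gamma v'$. Then
\[
x_{j+1}+\gamma(v'-x_{j+1})=x_j+\gamma_j(v''-x_j),\qquad
\gamma_j\psi(v'')\le\gamma\psi(v)+\gamma\psi(v').
\]
It follows that
\[
\gain_\gamma(x_j,v)+\gain_\gamma(x_{j+1},v')\le\gain_{\gamma_j}(x_j,v'')
\le\gamma_je_j\le2\gamma e_j .
\]
Hence $\gain_\gamma(x_{j+1})\le\gamma e_j$, which proves \eqref{eq:invariant}.

Let $y=x_J$. Since $e_J=7\theta E$, the bounds \eqref{eq:target} and
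\eqref{eq:invariant} give $F(y)-F(y+\gamma_J(x^*-y))\le8\gamma_J\theta E$. As
$\gamma_J\le1/(6S)$, Lemma~\ref{lem:basic}(iii) applied to $F$ yields
$\ip{\nabla F(y),y-x^*}\le17\theta E$. To pass from $F$ to $f$, note that
\[
s_i(y-x^*)=s_i(y^{[i]}-x^*)+(1-s_i)(y^{[i]}-c)
\]
and that $\ip{\nabla f(y^{[i]}),y^{[i]}-c}\ge f(y^{[i]})-f(c)\ge-E$. Therefore
\[
\sum_iw_is_i\sigma(y^{[i]})\le\ip{\nabla F(y),y-x^*}+\theta E\le18\theta E .
\]
Slopes are nonnegative and $w_0s_0\ge(1-\theta)/2$. The output $y^{[0]}$ thus
has slope at most $36\theta E/(1-\theta)\le E/2$.

It remains to count oracle calls. There are $J+1$ calls to \textsc{Slide}. Each
has $\gamma\ge1/(24S)$ and hence $O(J/\alpha)$ iterations, where
$1/\alpha=O(\eta\sqrt{mS}+m^2JS^2)$. A value or gradient of $F$ costs $m+1$ FO
calls at points of $\X$. The curvature of $q_k$ is at most $\nu C/\alpha$, so by
Theorem~\ref{thm:cg} an iteration costs $O(1+\nu C/(\alpha\tau))$ LO calls. The
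stated counts follow, because $\nu/\alpha^2=O(m\eta^2+m^4J^2S^3)$.
\end{proof}

\subsection{Complexity analysis}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
After the first line of Algorithm~\ref{alg:main} we have $f(x)-f^*\le C/2$, by
convexity and the curvature bound. Suppose that $f(x)-f^*\le\Delta$ when $\Y$ is
formed. Since $\norm\cdot_\Y=K\norm\cdot_\X$, the problem over $\Y$ has
stability $S/K\ge1$ and curvature at most $C/K^2$. An LO call over $\Y$ amounts
to one over $\X$.

By Lemma~\ref{lem:slope}, the slope of $x$ towards a fixed minimizer over $\Y$
is at most $12S\Delta$. By Lemma~\ref{lem:halve}, the inner loop ends after
$O(\log2S)$ calls to \textsc{Halve} at a point $x^+$ with
$f(x^+)\le\min_\Y f+\Delta/(4K)$. As $x+(x^*-x)/K\in\Y$, this gives
\[
f(x^+)-f^*-\tfrac\Delta4\le\big(1-\tfrac1K\big)\big(f(x)-f^*-\tfrac\Delta4\big).
\]
The primal gap therefore stays at most $\Delta$, and after $\lceil2K\rceil$
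repetitions it is at most $\Delta/2$. Hence the output is $\varepsilon$-optimal.

There are $\tO(K)$ calls to \textsc{Halve}, and each has $E>\varepsilon/(4K)$.
By Lemma~\ref{lem:halve} they make $\tO(\eta\sqrt{SK}+S^2/K)$ FO calls and
\[
\tO\big(\eta\sqrt{SK}+S^2/K+(\eta^2+S^3/K^3)\,C/\varepsilon\big)
\]
LO calls. For $K=\max\{1,S/\eta^{2/3}\}$ we have $S/K\le\eta^{2/3}$ and
$\eta\sqrt{SK}\le\eta\sqrt S+\eta^{2/3}S$, which gives the remaining claims.
\end{proof}

\section{Lower Complexity Bound}\label{app:lower}

The construction has three parameters: a number of blocks $K\ge1$, a depth
$N\ge1$, and a width $r\in[N^{-1/2},1]$. If $K>1$ we require $r=N^{-1/2}$. We
set
\[
\lambda=\frac1{4Nr},\qquad p=30+\lceil8\log_2(K/r^2)\rceil,\qquad
R=16(p+1)K,\qquad\mu=\frac1{2R^2KN}.
\]

\subsection{The polytope}

Consider the complete $W$-ary tree of depth $N$, where $W=2^{13}KN^5$. To each
node $a$ other than the root we assign a unit vector $\xi_a\in\R^d$, such that
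$|\ip{\xi_a,\xi_{a'}}|\le1/W$ for $a\ne a'$. There are at most $2W^N$ nodes. By
Hoeffding's inequality and a union bound, normalized random sign vectors have
this property with positive probability for $d=\lceil8NW^2\ln W\rceil$.

Let $\pi_a$ be the sum of the vectors $\xi$ along the path from the root to $a$.
Let $\Y\subset\R^d$ be the convex hull of all $\pm\pi_a$ and all signed
coordinate vectors. The feasible region is the product
\[
\X=(R\Y)^K\subset\R^{Kd}.
\]

A \emph{frame} consists of a subspace $V_0\subset\R^d$, orthonormal vectors
$e_1,\dots,e_N,o_1,\dots,o_N$ in $V_0^\perp$, and a path $a_1,\dots,a_N$ from a
child of the root to a leaf, such that
\begin{equation}\label{eq:frame}
\norm{e_j-\xi_{a_j}}\le1/(16N^2)\qquad\text{for all }j.
\end{equation}
Given a frame, let $t_j(y)=\ip{e_j,y}$ and $Ay=(t_j(y)-t_{j+1}(y))_{j<N}$. Let
$\Pi$ be the projection onto the orthogonal complement of $V_0$ and all $e_j$
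and $o_j$.

\begin{lemma}\label{lem:tree}
For every frame and every $y\in\Y$ we have $\norm y\le2\sqrt N$,
$\max_j|t_j(y)|\le2$ and $\norm{Ay}\le2$.
\end{lemma}
\begin{proof}
By convexity it suffices to check the generating points, and for the coordinate
vectors the claim is clear. We have $\norm{\pi_a}^2\le N+N^2/W\le2N$. The number
$t_j(\pi_a)$ differs by at most $N/W+\sqrt{2N}/(16N^2)\le1/(8N)$ from the
indicator that $a_j$ lies on the path to $a$. As a function of $j$, this
indicator changes its value at most once. The bounds follow.
\end{proof}

\subsection{One block}

For a vector $z$ of any dimension let
$\chi_r(z)=r\sqrt{r^2+\norm z^2}-r^2$. This function is convex, nonnegative and
$r$-Lipschitz. With $\rho=\sqrt{r^2+\norm z^2}$ it satisfies
\begin{equation}\label{eq:chi}
\nabla^2\chi_r(z)=\frac r\rho\Big(I-\frac{zz^T}{\rho^2}\Big)\preceq I,\qquad
|\nabla^3\chi_r[u,u,v]|\le\frac{3\norm v}r\,\nabla^2\chi_r[u,u].
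\end{equation}
To check the last bound, scale to $r=1$. Differentiating $\rho^2=1+\norm z^2$
three times gives
\[
\rho\,\nabla^3\rho[u,u,v]=-\nabla\rho[v]\,\nabla^2\rho[u,u]
-2\nabla\rho[u]\,\nabla^2\rho[u,v].
\]
The eigenvalues of $\nabla^2\rho$ lie in $[\rho^{-3},\rho^{-1}]$. Hence
$|\nabla\rho[u]|\le\norm u\le\rho^{3/2}\nabla^2\rho[u,u]^{1/2}$ and
$|\nabla^2\rho[u,v]|\le\rho^{-1/2}\norm v\,\nabla^2\rho[u,u]^{1/2}$, and the
bound follows.

With $r'=r\sqrt N$, we associate with a frame the convex function
\begin{equation}\label{eq:g}
g(y)=-t_1(y)+N\chi_r(Ay)+\lambda\Big[\sum_{j=1}^N\chi_r(t_j(y))
+\sum_{j=1}^N\chi_{r'}(\ip{o_j,y})+\chi_{r'}(\Pi y)\Big].
\end{equation}
It vanishes on $V_0$.

\begin{lemma}\label{lem:block}
The following hold on all of $\R^d$.
\begin{enumerate}
\item[(i)] $\norm{\nabla g}\le4N$ and $\nabla^2g\preceq5NI$.
\item[(ii)] For $v\in\Y$ and all $u$ we have $|\nabla g[v]|\le6Nr$,
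$\nabla^2g[v,v]\le5N$ and $|\nabla^3g[u,u,v]|\le(6/r)\nabla^2g[u,u]$.
\item[(iii)] $g(y)\ge-1-t_j(y)$ for every $j$, and $g(R\pi_{a_N})\le-R/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Note that $Nr\ge\sqrt N\ge1$, that $\lambda\le1/4$, and that $A$ has operator
norm at most $2$. For (i), we have
$\norm{\nabla g}\le1+2Nr+\lambda(r\sqrt N+r'\sqrt{N+1})\le4N$ and
$\nabla^2g\preceq NA^TA+\lambda I$.

For (ii), Lemma~\ref{lem:tree} gives $\nabla^2g[v,v]\le4N+4\lambda N$ and
\[
|\nabla g[v]|\le2+2Nr+\lambda\big(2Nr+r'\sqrt{N+1}\cdot2\sqrt N\big)\le6Nr .
\]
The third derivative is bounded term by term, using \eqref{eq:chi} and
Lemma~\ref{lem:tree}.

For (iii), let $\beta=N^{-1/2}\le r$. By the Cauchy-Schwarz inequality,
\[
r\sqrt{r^2+\norm z^2}\ge\beta\norm z+r\sqrt{r^2-\beta^2}
\ge\beta\norm z+r^2-\beta^2 .
\]
Thus $N\chi_r(Ay)\ge\sqrt N\norm{Ay}-1\ge t_1(y)-t_j(y)-1$, which is the first
claim. For the second, $g(R\sum_je_j)\le-R+\lambda NrR=-3R/4$. By
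\eqref{eq:frame} and (i), replacing $\sum_je_j$ by $\pi_{a_N}$ changes the value
by at most $R/4$.
\end{proof}

\subsection{Combining the blocks}

Choose a frame for each block. Let $g_k$ be the function \eqref{eq:g} of the
$k$-th frame, applied to the $k$-th block of $x\in\R^{Kd}$. Let
$\zeta(q)=\max\{0,1+q/p\}^p$, and define $s(x)$ by
\begin{equation}\label{eq:s}
\sum_{k=1}^K\zeta(q_k)=1,\qquad q_k=g_k(x)-(p+1)k-s(x).
\end{equation}
The left-hand side is continuous in $s$, and it is strictly decreasing where it
is positive. Hence $s$ is well defined, and it is $C^3$ by the implicit function
theorem. It is convex, because its epigraph is the set on which the left-hand
side is at most one. Every $q_k$ is nonpositive and some $q_k$ exceeds $-p$, so
\begin{equation}\label{eq:max}
\max_k\{g_k-(p+1)k\}\le s\le p+\max_k\{g_k-(p+1)k\}.
\end{equation}
The hard function is
\[
f(x)=s(x)+\tfrac\mu2\norm x^2 .
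\]
On $\X$ the quadratic term is at most one. Lemma~\ref{lem:block}(iii) and
\eqref{eq:max} therefore give
\begin{equation}\label{eq:fstar}
f^*\le-R/2 .
\end{equation}

\begin{lemma}\label{lem:hardstable}
For every choice of frames, $f$ satisfies Assumption~\ref{as:stable} with
constant $384R/r$, and it has curvature at most $2000R^2N$ on $\X$.
\end{lemma}
\begin{proof}
Let $v\in\X-\X=(2R\Y)^K$, so that $\mu\norm v^2\le8$. For stability it suffices
to show that $|\nabla^3f[u,u,v]|\le(384R/r)\nabla^2f[u,u]$ for all $u$, and to
integrate along $v$. If $K=1$, then $s=g_1-(p+1)$, and both claims follow from
Lemma~\ref{lem:block}(ii).

Let $K>1$, so that $r=N^{-1/2}$, and put $M=12R\sqrt N$. Write
\[
U_k=\nabla^2g_k[u,u],\qquad U=\nabla^2s[u,u],\qquad\bar U=U+\mu\norm u^2 .
\]
Lemma~\ref{lem:block}(ii) gives $|\nabla g_k[v]|\le M$,
$\nabla^2g_k[v,v]\le M^2$ and $|\nabla^3g_k[u,u,v]|\le MU_k$.

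Let $\zeta_k',\zeta_k'',\zeta_k'''$ be the derivatives of $\zeta$ at $q_k$. They
are nonnegative, and $Z=\sum_k\zeta_k'\ge\sum_k\zeta(q_k)=1$. Distinguishing
whether or not $1+q_k/p\ge1/2$, we find that
\begin{equation}\label{eq:zeta}
\zeta_k''\le2\zeta_k'+2^{3-p},\qquad\zeta_k'''\le2\zeta_k''+2^{3-p}.
\end{equation}
The choice of $p$ ensures that $2^{18-p}(p+1)^2K^4N^3\le1$, which is equivalent
to $64KN^2\,2^{3-p}\le\mu$.

Differentiating \eqref{eq:s} once and twice gives
\begin{equation}\label{eq:ds}
Z\nabla s=\sum_k\zeta_k'\nabla g_k,\qquad
ZU=\sum_k\zeta_k''\alpha_k^2+\sum_k\zeta_k'U_k,
\end{equation}
where $\alpha_k=\nabla q_k[u]$. Let also $\beta_k=\nabla q_k[v]$. Since
$\nabla s$ is a convex combination of the $\nabla g_k$, we have
$|\alpha_k|\le8N\norm u$ and $|\beta_k|\le2M$. From \eqref{eq:zeta},
\eqref{eq:ds} and $U_k\le5N\norm u^2$ we obtain
\[
\sum_k\zeta_k''\le3Z,\qquad\sum_k\zeta_k'''\alpha_k^2\le2Z\bar U,\qquad
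\sum_k\zeta_k''U_k\le2Z\bar U .
\]
Taking $u=v$ in \eqref{eq:ds} now gives $\nabla^2s[v,v]\le13M^2$, which proves
the curvature bound.

Differentiating the second identity in \eqref{eq:ds} along $v$ gives
\begin{align*}
Z\,\nabla^3s[u,u,v]={}&\sum_k\zeta_k'''\beta_k\alpha_k^2
+2\sum_k\zeta_k''\alpha_k\big(\nabla^2g_k[u,v]-\nabla^2s[u,v]\big)\\
&+\sum_k\zeta_k''\beta_k(U_k-U)+\sum_k\zeta_k'\nabla^3g_k[u,u,v].
\end{align*}
In the second term we use $|\nabla^2g_k[u,v]|\le M\sqrt{U_k}$,
$|\nabla^2s[u,v]|\le4M\sqrt U$ and the Cauchy-Schwarz inequality. The four terms
are then at most $4$, $17$, $10$ and $1$ times $MZ\bar U$ in absolute value.
Hence $|\nabla^3f[u,u,v]|\le32M\bar U$, as required.
\end{proof}

\subsection{The resisting oracle}

We treat the output of an algorithm as one more query. We may assume that the
algorithm never asks for the Hessian twice at the same point.

\begin{lemma}\label{lem:resist}
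Consider a deterministic algorithm in one of the following two situations.
\begin{enumerate}
\item[(a)] It makes at most $KN$ queries, and either $N=1$ or
$\eta^2\ge1+16N^2r$.
\item[(b)] It makes at most $N_HN$ queries, at most $N_H$ of them are Hessian
calls, and $K=2N_H$.
\end{enumerate}
Then there are frames, and an oracle satisfying Assumption~\ref{as:oracle}, for
which every query $x$ has $f(x)-f^*>R/4$.
\end{lemma}
\begin{proof}
We begin with (a). Split the queries into consecutive phases of length $N$. The
frame of block $k$ is built during phase $k$. If the algorithm stops early, we
finish the construction with dummy queries at the origin.

\emph{Building a frame.} At the start of phase $k$, let $V_0$ be the span of the
$k$-th blocks of all earlier queries. Let $y$ be the $k$-th block of the $i$-th
query of the phase. Choose a unit vector $o_i\perp V_{i-1}$ such that $y$ lies
in $V=V_{i-1}+\R o_i$, and let $P$ be the projection onto $V$. Note that
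$\dim V\le3KN$.

Consider the $W$ children of $a_{i-1}$, where $a_0$ is the root. The Gram matrix
of their vectors has norm at most $2$, so the sum of $\norm{P\xi_a}^2$ over the
children is at most $6KN$. Some child $a_i$ therefore has
$\norm{P\xi_{a_i}}\le1/(32N^2)$. Let $e_i$ be the normalization of
$\xi_{a_i}-P\xi_{a_i}$, and let $V_i=V+\R e_i$. Then
$\norm{e_i-\xi_{a_i}}\le2\norm{P\xi_{a_i}}$, which gives \eqref{eq:frame}.

\emph{The current block.} Call a quantity \emph{known} if it does not depend on
choices made after the current query. However the frame is completed, we have
$t_j(y)=0$ for $j\ge i$, $\ip{o_j,y}=0$ for $j>i$, and $\Pi y=0$. So $g_k$ and
$\nabla g_k$ are known at the query. By \eqref{eq:chi}, the Hessian of the
bracket in \eqref{eq:g} is known, and it acts as the identity on
$\R e_i+V_i^\perp$. Moreover, $Ay$ is supported on its first $i-1$ entries.
Using \eqref{eq:chi} again, we get
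\[
\nabla^2g_k[u,u]=B_k[u,u]+\kappa\sum_{i\le j<N}\big(t_j(u)-t_{j+1}(u)\big)^2,
\qquad0\le\kappa\le N,
\]
where $B_k$ is known and $B_k[u,u]\ge\lambda\sum_{j\ge i}t_j(u)^2$. The last
term vanishes if $N=1$. In general it is at most
$(4N/\lambda)B_k[u,u]=16N^2r\,B_k[u,u]$. Hence
$B_k\preceq\nabla^2g_k\preceq\eta^2B_k$.

\emph{The other blocks.} The functions $g_l$ with $l<k$ are completely known.
For $l>k$, the $l$-th block of the query will lie in the subspace $V_0$ of the
$l$-th frame, so $g_l(x)=0$. Since $t_N(y)=0$, Lemma~\ref{lem:block}(iii) and
\eqref{eq:max} give
\begin{equation}\label{eq:stuck}
s(x)\ge-1-(p+1)k .
\end{equation}
Hence $q_l\le-p$ for all $l>k$, and these blocks contribute nothing to
\eqref{eq:s} or \eqref{eq:ds}.

\emph{The answer.} It follows that $f(x)$ and $\nabla f(x)$ are known. By
\eqref{eq:ds}, $\nabla^2f(x)$ is a known positive definite matrix plus a known
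nonnegative multiple of $\nabla^2g_k$. Replacing $\nabla^2g_k$ by $B_k$ gives a
known matrix $B$ with $B\preceq\nabla^2f(x)\preceq\eta^2B$, and we return
$\Omega(x)=\eta B$. At all other points $\Omega$ is the exact Hessian. All
answers are consistent with the final function $f$. By \eqref{eq:stuck}, every
query has $f(x)\ge-R/8$. Together with \eqref{eq:fstar} this proves (a).

For (b) we proceed in the same way, except that a Hessian call ends the current
phase. We process that query, complete the frame with dummy queries, and return
the exact Hessian, which is now known. Before the last query, at most $N_H$
phases end in this way, and at most $N_H-1$ end by reaching length $N$. So $K$
phases suffice, and \eqref{eq:stuck} again holds at every query.
\end{proof}

\subsection{Choice of parameters}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\bar S=c_1S/\log S$, where $c_1>0$ is a small absolute constant. Choose
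$S_0$ so that $\bar S\ge4$. If $K/r\le\bar S$, then $p=O(\log S)$, and so
$384R/r\le S$ for $c_1$ small enough. By Lemma~\ref{lem:hardstable}, $f$ then
satisfies Assumption~\ref{as:stable}. We take $C=2000R^2N$ and
$\varepsilon=R/4$.

Put $\bar\eta=\eta/5$. Since $N^2r\ge1$, the accuracy condition in
Lemma~\ref{lem:resist}(a) holds if $N=1$ or $N^2r\le\bar\eta^2$. In that case at
least $KN$ FO calls are needed. We distinguish two cases.
\begin{itemize}
\item If $\bar\eta\ge\bar S^{3/2}$, take $K=1$, $r=1/\lfloor\bar S\rfloor$ and
$N=\lfloor\bar\eta/\sqrt r\rfloor$. Then $N\ge r^{-2}$, and $KN$ is of order
$\eta\sqrt{\bar S}$.
\item If $\bar\eta<\bar S^{3/2}$, take
$N=\max\{1,\lfloor\bar\eta^{4/3}\rfloor\}$, $r=N^{-1/2}$ and
$K=\lfloor\bar Sr\rfloor\ge1$. Then $KN\ge\bar S\sqrt N/2$, which is of order
$\eta^{2/3}\bar S$.
\end{itemize}
In each case the quantity obtained is, up to a constant, the larger of
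$\eta\sqrt{\bar S}$ and $\eta^{2/3}\bar S$. This proves the first term of the
bound.

If $N_H>\bar S/2$, the second term is at most a constant times the first.
Otherwise take $K=2N_H$, $N=\lfloor\bar S/K\rfloor^2$ and $r=N^{-1/2}$. By
Lemma~\ref{lem:resist}(b), at least $N_HN\ge\bar S^2/(16N_H)$ FO calls are
needed. We use whichever construction gives the larger bound.

In all cases $K\le R\le S$ and $N\le\eta S^2$. Hence the dimension $Kd$ is
polynomial in $\eta S$, and $C/\varepsilon=8000RN=O(\eta S^3)$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:omega}]
The function $f$ is $\mu$-strongly convex. It is $C^3$, so its Hessian is
Lipschitz on $\X$. By \eqref{eq:max} and \eqref{eq:fstar}, we have
$g_k(x^*)\le-7R/16$ for every $k$. By Lemma~\ref{lem:block}(iii), all $KN$
coordinates $t_j$ of $x^*$ are then at least $R/4$.

Apply Lemma~\ref{lem:resist}(a) to an algorithm that makes at most $KN/2$
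queries. At each query $x$, at least $KN/2$ of these coordinates vanish. Since
$D^2\le16R^2KN$, we get
\[
\norm{x-x^*}^2\ge R^2KN/32\ge D^2/512 .
\]
So $\eta\le1+\omega\norm{x-x^*}^2$ at every query, and the oracle is exact
everywhere else.
\end{proof}

\end{document}
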